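\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Short Proof for the Risk-Averse Stochastic Convex Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cardoso and Xu showed that in the stochastic convex bandit problem, a player who
measures risk by the Conditional Value at Risk at level $\alpha$ can achieve average
pseudo-regret $\tilde O(d^{16}/(\alpha^2\sqrt T))$ with probability at least $1-1/T$.
We give a short, elementary proof, which yields the stronger bound
$\tilde O(d^{15/2}/(\alpha\sqrt T))$. The pyramids, cones and hat-raising of the
original construction are replaced by an uphill walk, which Pythagoras' theorem keeps
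near the center of the current ellipsoid. The bounds for the risk of the realized
losses and for more general risk measures follow as well.
\end{abstract}

\section{Introduction}

This paper concerns a player who repeatedly chooses a point of a convex set in $\R^d$
and sees only the value of a random convex loss at that point. When the point is a
drug dose or a portfolio, rare large losses matter more than their effect on the mean
suggests. Cardoso and Xu \cite{CX} therefore judge an action by its Conditional Value
at Risk ($CVaR$), the mean of the worst $\alpha$-fraction of its losses. Their main
theorem \cite[Theorem~6]{CX} states that, over $T$ plays, the average excess $CVaR$
can be held to $\tilde O(d^{16}/(\alpha^2\sqrt T))$ with probability at least $1-1/T$.

Our contribution is a simpler proof of this guarantee. We keep the model, the
assumptions and the confidence level, and obtain smaller powers of $d$ and $1/\alpha$.
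The simplification comes from changing the algorithm that attains the bound; we do not
reanalyze the pseudocode of \cite{CX}. Our algorithm, like theirs, is a deterministic
ellipsoid method that compares estimated function values. Its analysis consists of four
short lemmas and covers every $d\ge1$ at once. Apart from basic facts on convexity and
the $CVaR$, it uses only the Dvoretzky--Kiefer--Wolfowitz inequality and, to choose the
first ellipsoid, John's theorem. We also recover Theorems 7, 10 and 11 of \cite{CX},
each with a better bound.

\section{Related Work}

The proof in \cite{CX} adapts that of \cite{AFHKR}, which builds on the pyramid method
of \cite[Chapter~9]{NY}. It uses a regular simplex, a sequence of pyramids with a
prescribed angle, four cases, and two subroutines called cone-cutting and hat-raising.
The analysis takes ten lemmas, together with estimates of the height and inradius of a
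pyramid. These works are the closest to ours. From \cite{NY} we take the idea of moving
to worse points until a cut can be certified. From \cite{AFHKR} we take the repeated
halving of confidence intervals, and the use of a center point to detect high regret.

Later cutting-plane methods for the risk-neutral problem work with a smoothed surrogate
of the loss. In \cite{LG21} the authors obtain cumulative regret
$\tilde O(d^{9/2}\sqrt T)$ in this way. The simpler treatments in \cite{Car} and
\cite[Chapter~9]{Lat} bound the final optimization error, and not the regret. In
\cite{Car} the author finds a cutting point by moving to nearby worse points, and bounds
the number of moves by geometric growth of the function value. We use the same counting
idea. What we add is that the moves can be orthogonal to the radius. We can then afford
so many moves that the position of the walk is itself a valid cutting direction. No
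smoothing, gradient estimation or random sampling of points is needed.

Much better powers of $d$ are known for the risk-neutral problem through Newton-type
methods \cite{LG23,FHLM,BJLR}. Such bounds transfer to the $CVaR$ by treating the
variable $z$ in \eqref{eq:cvar} as an extra coordinate, as \cite{CX} do for their
descent algorithm. So we claim no record for the rate. That route, however, leaves the
whole difficulty in the risk-neutral theorem. Its proof requires a convex extension of
the loss, Gaussian smoothing, estimators of gradients and Hessians, and concentration
bounds for those estimators.

\section{Preliminaries}

We collect three standard facts. Their proofs are in Appendix~\ref{app:prelim}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball,
$e_1,\dots,e_d$ for the standard basis, and $[u]_+=\max\{u,0\}$. The notation $O$ hides
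absolute constants. As in \cite{CX}, $\tilde O$ also hides polylogarithmic factors.

\subsection{Subgradients and Shallow Cuts}

\begin{lemma}\label{lem:grad}
Let $h$ be convex on a convex set $X\subset\R^d$ and let $g$ be a subgradient at $y$.
Let $v_1,\dots,v_m$ be orthonormal, $s>0$ and $b\ge0$. Suppose $y\pm sv_j\in X$ and
$h(y\pm sv_j)\le h(y)+b$ for all $j$ and both signs. Then
$|g^\top w|\le \sqrt d\,b/s$ for every $w\in B$ in the span of the $v_j$.
\end{lemma}

The next lemma is the shallow cut of Yudin and Nemirovski; see \cite[Section~3.3]{GLS}.

\begin{lemma}\label{lem:ell}
For a unit vector $a$, the ellipsoid
\[
E(a):=\Big\{x:\ \|x\|^2+\tfrac1d\,(a^\top x+1)\big(a^\top x-\tfrac1{4d}\big)\le1\Big\}
\]
contains $\{x\in B: a^\top x\le\frac1{4d}\}$, and $\vol E(a)\le e^{-1/(11d)}\vol B$.
\end{lemma}

\subsection{Conditional Value at Risk}

For a bounded random variable $Y$ and $\alpha\in(0,1]$, the $CVaR$ is given by the
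formula of \cite{RU}:
\begin{equation}\label{eq:cvar}
C_\alpha[Y]=\min_{z\in\R}\Big\{z+\frac1\alpha\,\Ex[Y-z]_+\Big\}.
\end{equation}
The $CVaR$ of a finite list of numbers is that of its empirical distribution.

\begin{lemma}\label{lem:cvar}
The map $C_\alpha$ is monotone and convex, and $C_\alpha[Y+c]=C_\alpha[Y]+c$ for
constants $c$. If $Y$ and $Y'$ take values in $[0,1]$, then $C_\alpha[Y]\in[0,1]$ and
\begin{align}
|C_\alpha[Y]-C_\alpha[Y']|&\le\alpha^{-1}\,\Ex|Y-Y'|,\label{eq:l1}\\
|C_\alpha[Y]-C_\alpha[Y']|&\le\alpha^{-1}\sup_u|P(Y\le u)-P(Y'\le u)|.\label{eq:ks}
\end{align}
\end{lemma}

\section{Problem Setup}

The setting is that of \cite{CX}. The set $X\subset\R^d$ is compact and convex. By
passing to its affine hull we assume that it has nonempty interior. The loss
$f:X\times\Xi\to[0,1]$ is convex and $G$-Lipschitz in its first argument. The samples
$\xi_1,\dots,\xi_T$ are independent copies of a random $\xi\in\Xi$ with unknown law, and
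$f_t:=f(\cdot,\xi_t)$. At time $t$ the player picks $x_t\in X$ and observes only
$f_t(x_t)$.

Put $h(x):=C_\alpha[f(x,\xi)]$. By Lemma~\ref{lem:cvar}, $h:X\to[0,1]$ is convex and
Lipschitz. Hence it has a minimizer $x^*$. It also extends to a finite convex function
on $\R^d$, so it has a subgradient at every point of $X$. The pseudo-regret and the
$CVaR$-regret are
\[
\bar{\mathcal R}_T:=\frac1T\sum_{t=1}^T\big(h(x_t)-h(x^*)\big),\qquad
\mathcal R_T:=C_\alpha[\{f_t(x_t)\}_{t=1}^T]-\min_{x\in X}C_\alpha[\{f_t(x)\}_{t=1}^T].
\]

\section{Finite-Time Concentration of the $CVaR$}

The following way of estimating the $CVaR$ is well known; see for example \cite{TL}.

\begin{lemma}\label{lem:conc}
Fix $x\in X$, and let $\hat h(x)$ be the $CVaR$ of a list of $n$ independent copies of
$f(x,\xi)$. Then $P(|\hat h(x)-h(x)|>\gamma)\le2e^{-2n\alpha^2\gamma^2}$ for all
$\gamma>0$.
\end{lemma}

\begin{proof}
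The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that the empirical
distribution function of $n$ i.i.d.\ real samples is uniformly within $\epsilon$ of the
true one, except with probability at most $2e^{-2n\epsilon^2}$. Take
$\epsilon=\alpha\gamma$ and apply \eqref{eq:ks}.
\end{proof}

\section{The Algorithm}

We maintain an ellipsoid that contains all nearly optimal points, and choose coordinates
in which it is the unit ball. Suppose $h(y)$ is well above $h(0)$, while short steps
from $y$ orthogonal to $y$ hardly increase $h$. Then every subgradient at $y$ is almost
parallel to $y$. If $y$ is also close to the center, we can make a shallow cut with
normal $y$. To find such a point we start at $0$ and keep stepping to a nearby point
that is visibly worse.

The parameters are
\[
L:=\lceil\ln(2dT)\rceil,\qquad r:=\frac1{16d},\qquad k:=2^{14}d^3L,\qquad
s:=\frac{6\sqrt d}{k}.
\]
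For a point $y$, let $\{v_j\}$ be an orthonormal basis of $\{v:v^\top y=0\}$, which is
all of $\R^d$ when $y=0$. While the walk is at $y$ we play the points of
\[
S(y):=\{0,y\}\ \cup\ \{\pm re_1,\dots,\pm re_d\}\ \cup\ \{y\pm sv_j\}_j .
\]
There are at most $5d$ of them. The points $y\pm sv_j$ certify the cut, and the points
$\pm re_j$ certify that the regret is small.

\begin{algorithm}[ht]
\caption{}
Start with an ellipsoid $E\supseteq X$ such that $\vol E\le d^d\vol X$.
For each \emph{epoch} $\tau=1,\dots,11d^2L$:
\begin{enumerate}
\item Choose affine coordinates in which $E=B$, and set $y:=0$.
\item (New \emph{stage}.) If some $p\in S(y)$ lies outside $X$, take a unit vector $a$
with $a^\top x\le a^\top p$ for all $x\in X$, set $E:=E(a)$, and end the epoch.
Otherwise set $\gamma:=1/2$.
\item (New \emph{round}, of width $\gamma$.) Play each $x\in S(y)$ for
$\lceil L/(\alpha\gamma)^2\rceil$ consecutive times, and let $\hat h(x)$ be the $CVaR$
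of these observations. Apply the first case that holds.

\textbf{Case 1.} Some $x\in S(y)$ has $\hat h(x)>\hat h(y)+3\gamma$:
\emph{move} to $y:=x$ and go to 2.

\textbf{Case 2.} $\hat h(y)>\hat h(0)+k\gamma$:
set $E:=E(y/\|y\|)$ and end the epoch.

\textbf{Case 3.} Otherwise: halve $\gamma$ and go to 3.
\end{enumerate}
Stop as soon as $T$ plays have been made. If the epochs run out first, play any point of
$X$ for the remaining time.
\end{algorithm}

Case 2 forces $y\ne0$. The first ellipsoid exists by John's theorem \cite{John}: every
convex body lies in an ellipsoid which, shrunk by the factor $d$ about its center, lies
in the body. Given this ellipsoid and a separation oracle for $X$, the algorithm uses a
number of arithmetic operations polynomial in $d$ and $T$.

Orthogonality is what makes the parameters fit together. The cut needs $s$ to be of
order at least $\sqrt d/k$, and the walk may make about $kL$ moves. Its length may
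therefore be of order $\sqrt d\,L$, however large $k$ is. But a move to $y\pm sv_j$
adds only $s^2$ to $\|y\|^2$. These moves add $O(dL/k)$ in total, which is small for
large $k$.

Our main results follow. They imply the bounds of Theorems 6 and 7 of \cite{CX}; the
latter is $\tilde O(d^8/(\alpha^3\beta^{1/2}T^{1/4}))$ with $G$ treated as a constant.

\begin{theorem}\label{thm:main}
With probability at least $1-1/T$, Algorithm 1 satisfies
\[
\bar{\mathcal R}_T\le O\Big(\frac{d^{15/2}L^3}{\alpha\sqrt T}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:real}
Suppose every $f(\cdot,\xi)$ is $\beta$-strongly convex, where $\beta>0$. With
probability at least $1-2/T$, Algorithm 1 satisfies
\[
\mathcal R_T\le O\Big(\frac{G\,d^{15/4}L^{3/2}}{\alpha^{3/2}\beta^{1/2}T^{1/4}}\Big).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:analysis}.

\section{Extension to More General Risk Measures}

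On $N$ equally likely scenarios, every law invariant, coherent and comonotone additive
risk measure has the form
\begin{equation}\label{eq:kus}
\rho=\sum_{n=1}^N\mu_nC_{n/N},\qquad \mu_n\ge0,\quad\sum_{n=1}^N\mu_n=1;
\end{equation}
see \cite{NR}. Define $\bar{\mathcal R}^\rho_T$ and $\mathcal R^\rho_T$ by writing
$\rho$ in place of $C_\alpha$. The next result implies the bounds of Theorems 10 and 11
of \cite{CX}.

\begin{theorem}\label{thm:rho}
Let $\rho$ be as in \eqref{eq:kus}. Run Algorithm 1 with $\alpha=1/N$, computing
$\hat h(x)$ with $\rho$ in place of the $CVaR$. Then Theorems~\ref{thm:main} and
\ref{thm:real} hold for $\bar{\mathcal R}^\rho_T$ and $\mathcal R^\rho_T$, with
$\alpha=1/N$.
\end{theorem}

\appendix

\section{More Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
We have $\pm s\,g^\top v_j\le h(y\pm sv_j)-h(y)\le b$, so $|g^\top v_j|\le b/s$.
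Expand $w$ in the $v_j$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
The product in the definition of $E(a)$ is nonpositive when
$-1\le a^\top x\le\frac1{4d}$, which gives the inclusion. For the volume take $a=e_1$.
Completing the square describes $E(a)$ as
$(1+\frac1d)(x_1-c)^2+\sum_{j\ge2}x_j^2\le R^2$ for some $c$, where
\[
R^2=1+\frac1{4d^2}+\frac{(1-\frac1{4d})^2}{4d(d+1)}\le1+\frac1{2d^2}.
\]
The volume ratio is
$R^d(1+\frac1d)^{-1/2}\le e^{1/(4d)}\,2^{-1/(2d)}\le e^{-1/(11d)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cvar}]
The objective in \eqref{eq:cvar} is monotone in $Y$ and jointly convex in $(Y,z)$, so
its minimum over $z$ is monotone and convex. Shifting $z$ by $c$ gives the translation
rule. For $Y\in[0,1]$ the objective is at least $\Ex Y\ge0$, and equals $1$ at $z=1$.
Finally, \eqref{eq:l1} and \eqref{eq:ks} hold for the objective at each fixed $z$. The
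first holds because $[\cdot]_+$ is $1$-Lipschitz. The second holds because
$\Ex[Y-z]_+=\int_z^\infty P(Y>u)\,du$, and the integrands for $Y$ and $Y'$ agree
outside $[0,1]$.
\end{proof}

\section{Analysis of the Algorithm}\label{app:analysis}

Let $\mathcal E$ be the event that every estimate satisfies $|\hat h(x)-h(x)|\le\gamma$,
where $\gamma$ is the width of its round. There are at most $T$ estimates. Each uses
fresh samples, with the point and the sample size fixed beforehand. By
Lemma~\ref{lem:conc}, conditionally on the past, each fails with probability at most
$2e^{-2L}\le T^{-2}$. Thus $P(\mathcal E)\ge1-1/T$.

Lemmas \ref{lem:walk}--\ref{lem:epochs} assume $\mathcal E$ and use the coordinates of
the current epoch. Two observations will be used repeatedly. First, a completed round
takes at least $\gamma^{-2}$ plays, so it has $\gamma\ge1/T$. Second, whenever a round
of width $\gamma$ begins,
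\begin{equation}\label{eq:flat}
h(x)-h(0)\le3k\gamma\qquad\text{for all }x\in S(y).
\end{equation}
This is trivial for $\gamma=1/2$. Otherwise the previous round had width $2\gamma$ and
ended in Case 3. Its estimates satisfied $\hat h(x)-\hat h(0)\le(k+3)\,2\gamma$, so
$h(x)-h(0)\le(k+5)\,2\gamma\le3k\gamma$.

\subsection{Correctness of the Algorithm}

\begin{lemma}\label{lem:walk}
An epoch has at most $4kL$ stages, and $S(y)\subseteq2rB$ in each of them.
\end{lemma}

\begin{proof}
The height $u:=h(y)-h(0)$ starts at $0$. A move in a round of width $\gamma$ raises it
by more than $\gamma$, and $\gamma\ge\max\{1/T,\,u/(3k)\}$ by the two observations.
After $m+1$ moves we thus have
\[
1\ge u\ge\frac1T\Big(1+\frac1{3k}\Big)^m .
\]
Hence $m\le(3k+1)\ln T$, and there are at most $(3k+1)L+2\le4kL$ stages.

By Pythagoras' theorem, $\|y\pm sv_j\|^2=\|y\|^2+s^2$. So every $x\in S(y)$ has
$\|x\|^2\le\max\{r^2,\|y\|^2+s^2\}$. Induction over the stages gives
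\[
\|x\|^2\le r^2+4kLs^2=r^2+\frac{144\,dL}{k}=r^2+\frac94r^2\le4r^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cut}
The ellipsoid $E$ always contains $X^*:=\{x\in X:h(x)\le h(x^*)+1/T\}$.
\end{lemma}

\begin{proof}
This holds initially. Suppose an epoch replaces $B$ by $E(a)$. By Lemma~\ref{lem:ell},
it suffices to show that no $x\in X\cap B$ with $a^\top x>\frac1{4d}=4r$ lies in $X^*$.
If the cut comes from a point $p\notin X$, there is no such $x$ at all, because
$a^\top x\le a^\top p\le2r$ by Lemma~\ref{lem:walk}.

Otherwise we are in Case 2, with $a=y/\|y\|$ and $\|y\|\le2r$. Then $x=\lambda y+w$ with
$\lambda>2$, $w\perp y$ and $w\in B$. Let $g$ be a subgradient of $h$ at $y$. The test
in Case 2 gives
\[
g^\top y\ge h(y)-h(0)>(k-2)\gamma .
\]
Since Case 1 failed, $h(y\pm sv_j)\le h(y)+5\gamma$ for all $j$. So
Lemma~\ref{lem:grad} gives $|g^\top w|\le5\sqrt d\,\gamma/s=\frac56k\gamma$. Therefore
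\[
h(x)-h(x^*)\ge h(x)-h(y)\ge(\lambda-1)\,g^\top y+g^\top w
>\Big(\frac k6-2\Big)\gamma>\frac1T.\qedhere
\]
\end{proof}

\subsection{Regret Analysis}

\begin{lemma}\label{lem:stage}
If a stage, finished or not, contains $n$ plays, then it contributes
$O(kd^2\sqrt{Ln}/\alpha)$ to $T\bar{\mathcal R}_T$.
\end{lemma}

\begin{proof}
Suppose the $i$-th play of the stage is the point $x$, in a round of width $\gamma$.
Let $g$ be a subgradient of $h$ at $0$. We have $x^*\in B$ by Lemma~\ref{lem:cut}. So
\eqref{eq:flat} at the points $\pm re_j$ and Lemma~\ref{lem:grad} give
$h(0)-h(x^*)\le-g^\top x^*\le3k\gamma\sqrt d/r$. Adding \eqref{eq:flat} at $x$, we get
\[
h(x)-h(x^*)\le51\,kd^{3/2}\gamma .
\]
A round of width $\gamma'$ has at most $10dL/(\alpha\gamma')^2$ plays. Summing over
$\gamma'=\gamma,2\gamma,\dots,1/2$ gives $i\le16dL/(\alpha\gamma)^2$, that is,
$\gamma\le4\sqrt{dL}/(\alpha\sqrt i)$. The claim follows from
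$\sum_{i\le n}i^{-1/2}\le2\sqrt n$.
\end{proof}

\subsection{Bounding the Number of Epochs}

\begin{lemma}\label{lem:epochs}
Fewer than $11d^2L$ epochs are completed, so the epochs do not run out.
\end{lemma}

\begin{proof}
Since $h$ is convex with values in $[0,1]$, the set $X^*$ contains $x^*+(X-x^*)/T$.
After $m$ completed epochs, Lemmas~\ref{lem:cut} and \ref{lem:ell} give
\[
T^{-d}\vol X\le\vol E\le e^{-m/(11d)}d^d\vol X .
\]
Hence $m\le11d^2\ln(dT)<11d^2L$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathcal E$, Lemmas~\ref{lem:walk} and \ref{lem:epochs} split the $T$ plays into
$J\le44kd^2L^2$ stages, of lengths $n_1,\dots,n_J$. By Cauchy--Schwarz,
$\sum_j\sqrt{n_j}\le\sqrt{JT}$. Lemma~\ref{lem:stage} and $k=2^{14}d^3L$ now give
\[
T\bar{\mathcal R}_T\le O\Big(\frac{kd^2\sqrt{LJT}}{\alpha}\Big)
\le O\Big(\frac{d^{15/2}L^3\sqrt T}{\alpha}\Big).\qedhere
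\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We return to the original coordinates. As in \cite{CX}, strong convexity turns small
pseudo-regret into closeness to $x^*$. By Lemma~\ref{lem:cvar}, the function
$h(x)-\frac\beta2\|x\|^2=C_\alpha[f(x,\xi)-\frac\beta2\|x\|^2]$ is convex. With
$b:=\sqrt{2/\beta}$, it follows that
\begin{equation}\label{eq:growth}
\|x-x^*\|\le b\sqrt{h(x)-h(x^*)}\le b\qquad\text{for all }x\in X.
\end{equation}
Fix a maximal $(b/T)$-separated set $\mathcal N\subseteq X$ containing $x^*$. Every
point of $X$ is within $b/T$ of $\mathcal N$, and comparing volumes of balls gives
$|\mathcal N|\le(2T+1)^d$.

Put $H(x):=C_\alpha[\{f_t(x)\}_{t=1}^T]$ and $\epsilon:=\alpha^{-1}\sqrt{2dL/T}$. By
Lemma~\ref{lem:conc}, we have $|H-h|\le\epsilon$ on $\mathcal N$, except with
probability at most $2(2T+1)^de^{-4dL}\le1/T$. On this event, a minimizer $\bar x$ of
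$H$ over $\mathcal N$ satisfies $h(\bar x)-h(x^*)\le2\epsilon$.

Now apply \eqref{eq:l1} with $t$ uniform on $\{1,\dots,T\}$. It gives both
\[
H(\bar x)-\min_XH\le\frac{Gb}{\alpha T}
\qquad\text{and}\qquad
C_\alpha[\{f_t(x_t)\}_{t=1}^T]-H(\bar x)\le\frac G{\alpha T}\sum_{t=1}^T\|x_t-\bar x\|.
\]
Add these, and use $\|x_t-\bar x\|\le\|x_t-x^*\|+\|\bar x-x^*\|$, \eqref{eq:growth} and
Cauchy--Schwarz. We obtain
\[
\mathcal R_T\le\frac{Gb}{\alpha}
\Big(\sqrt{\bar{\mathcal R}_T}+\sqrt{2\epsilon}+\frac1T\Big).
\]
Theorem~\ref{thm:main} and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
The arguments above use $C_\alpha$ only through Lemma~\ref{lem:cvar}. Each $C_{n/N}$
satisfies the conclusions of that lemma with $\alpha=1/N$, and hence so does their
convex combination $\rho$.
\end{proof}

\end{document}
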